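\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\am}{a_{\max}}
\newcommand{\dm}{d_{\max}}
\newcommand{\gain}{\mathcal{G}}
\newcommand{\PM}{\textsc{PlanMix}}
\newcommand{\PT}{\textsc{PlanTable}}

\begin{document}

\title{Efficiency Ratio One for Real-Time Wireless Scheduling under Unknown Markovian Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-hop scheduling on a conflict graph when packets have hard deadlines and each link must deliver a prescribed fraction of its packets. Arrivals and deadlines are bounded and are driven by an unknown finite irreducible Markov chain, whose state may be hidden. The \textit{efficiency ratio} of a policy is the fraction of the causal rate region that it supports. The best previous guarantees approach $1-1/e$ in collocated networks and $1/2$ in general graphs. We give a randomized policy with efficiency ratio $1$ on every graph. It is computationally expensive, but its time-average deficits are polynomial in the network parameters, the size and hitting time of the chain, and the inverse rate slack. A second policy also has ratio $1$ and takes $O(K\dm)$ operations per slot for $K$ links with deadlines at most $\dm$, without a polynomial bound on deficits or memory. Both results allow conditionally independent fading. We also show that $1/2$ is the limit of the earlier approach. On suitable large graphs, no causal policy guarantees a fraction $1/2+\epsilon$ of the non-causal region, and no memoryless policy defined by polynomial comparisons has efficiency ratio above $1/2+\epsilon$.
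\end{abstract}

\section{Introduction}

A real-time packet is useful only if it is delivered before its deadline. The usual service requirement for such traffic is a \textit{delivery ratio} for each link, enforced through a deficit counter that records the service owed to the link~\cite{hou,jaramillo}. Which requirements can be met depends on the timing of arrivals and deadlines, and a scheduler rarely knows their law. This raises the question of how much of the rate region must be given up by a policy that has to work for every traffic process.

Optimal policies are known when the traffic is synchronized to frames~\cite{hou,jaramillo}. For unsynchronized i.i.d.\ traffic, Largest-Deficit-First (LDF) has efficiency ratio at least $1/(1+\beta)$, where $\beta$ is the interference degree~\cite{kang}. The closest work to ours is that of Tsanikidis and Ghaderi~\cite{tg20}, who allow any finite irreducible traffic chain with hidden state. Their randomized policies AMIX-ND and AMIX-MS guarantee
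\[
1-\Big(1-\frac1K\Big)^K \quad\text{and}\quad \frac{|\mathcal M|}{2|\mathcal M|-1},
\]
respectively, in a collocated network of $K$ links and in a graph with $|\mathcal M|$ maximal independent sets. They later extended the second bound to fading channels, and showed that Max-Weight Scheduling (MWS) has ratio exactly $1/2$~\cite{tg21}. We know of no better guarantees in this model. These analyses compare the policy with one that sees the future, as in competitive buffer management~\cite{chin,jez}. There, $e/(e-1)$ is still reported as the best randomized ratio for a single buffer~\cite{genalti}.

Another line of work uses Markov decision processes. Deng et al.~\cite{deng} characterize the timely-throughput region of one access point with known statistics. Neely and Supittayapornpong~\cite{neely} solve a queue-weighted control problem in each frame, and handle unknown i.i.d.\ statistics by sampling. Bhambay et al.~\cite{bhambay} obtain throughput optimality from a queue-weighted decision process for a given controlled service model. We adopt this idea of queue-weighted planning. In our setting, however, the transition matrix, the number of states and the current state are all unknown, and the chain may be periodic. We deal with this by combining a discretized family of models, as in universal coding~\cite{rissanen}, with the Shrinking Dartboard algorithm of Geulen, V\"ocking and Winkler~\cite{geulen}. See also~\cite{merhav} on learning when losses have memory.

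\subsection{Contributions}

\textbf{Optimal Efficiency Ratio.} In the model of~\cite{tg20}, we raise both ratios above to $1$ (Theorem~\ref{th:main}). Our policy has a polynomial deficit bound that holds at every time horizon. It also meets every delivery requirement that any causal policy meets almost surely, including requirements on the boundary of the region. The policy needs a great deal of computation. A second policy keeps ratio $1$ with $O(K\dm)$ operations per slot, at the price of a much weaker deficit bound and large memory (Theorem~\ref{th:fast}). Both policies are centralized, and both allow conditionally independent fading.

\textbf{Tightness of $1/2$ for the Earlier Approach.} We construct graphs on which causal policies cannot guarantee a fraction $1/2+\epsilon$ of the non-causal region. On the same graphs, every memoryless policy defined by polynomial comparisons, including AMIX-MS, has efficiency ratio at most $1/2+\epsilon$. Any other memoryless policy needs exponentially large deficits to do better (Theorem~\ref{th:limit}). In the worst case over graphs, our policies therefore support twice the load that AMIX-MS does.

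\section{Model and Definitions}\label{sec:model}

We use the model of~\cite{tg20}, together with fading of the kind considered in~\cite{tg21}. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the $\ell_1$ norm.

\textit{Wireless Network Model.} The $K$ links are the vertices of an interference graph $G_I$. In each slot $t=1,2,\dots$, the scheduler picks an independent set of links and one buffered packet on each of them. A transmission on link $l$ succeeds if the channel state $C_l(t)\in\{0,1\}$ equals $1$, which has probability $q_l(t)$. The scheduler sees $q(t)$ before deciding, and learns the outcomes of its own transmissions afterwards. Let $I_l(t)\in\{0,1\}$ indicate a delivery on link $l$. The model of~\cite{tg20} is the case $q\equiv1$.

\textit{Traffic Model.} Link $l$ receives $a_l(t)\le\am$ packets in slot $t$, each with a deadline $d\in[\dm]$. Such a packet can be sent in slots $t,\dots,t+d-1$, and leaves the buffer when it is delivered or expires. The arrays $\tau(t)$ and $\Psi(t)$ count the new and the buffered packets, respectively, by link and remaining deadline. Buffers start empty.

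The \textit{observation} $z(t)=(\tau(t),q(t))$ lies in a known finite set $\Z$. Without fading we may take $\ln|\Z|\le K\dm\ln(\am+1)$. We assume that $z(t)$ is a function of the state $\xs(t)$ of an irreducible Markov chain on a finite set $\X$. Given the chain, the $C_l(t)$ are independent over links and slots. Let $\pi$ be the stationary law and $\bar a_l$ the arrival rate of link $l$. Let $H$ be the largest expected number of transitions needed to reach one state from another, with $H=0$ if $|\X|=1$. We write $\E_x$ for expectation when $\xs(1)=x$.

\textit{Delivery Requirement and Deficit.} Each link with $\bar a_l>0$ requires
\begin{equation}\label{eq:ratio}
\liminf_{t\to\infty}\frac{\sum_{s\le t}I_l(s)}{\sum_{s\le t}a_l(s)}\ge p_l .
\end{equation}
Deficits start at $w(1)=0$ and follow
\begin{equation}\label{eq:deficit}
w_l(t+1)=[w_l(t)+\tilde a_l(t)-I_l(t)]^+ .
\end{equation}
Here $\tilde a_l(t)$ is either $p_la_l(t)$, or the number of heads when an independent $p_l$-coin is tossed for each arrival. All our results hold for both admission rules. Put $\lambda_l=p_l\bar a_l$, and let $\lambda_{\min}$ be the smallest positive coordinate of $\lambda$. Links with $\lambda_l=0$ always have zero deficit. A policy \textit{supports} $\lambda$ if
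\begin{equation}\label{eq:stable}
\limsup_{t\to\infty}\frac1t\sum_{s=1}^t\E\|w(s)\|<\infty .
\end{equation}

\textit{Objective.} A \textit{causal} policy acts on what it has observed so far and on independent random choices. Let $\Lambda_\mu$ be the set of vectors supported by $\mu$, and let $\Lambda$ be the union of these sets over all causal policies. The union includes policies designed for the given chain, and it is closed under decreasing coordinates. Let $\Lambda_{NC}$ be the corresponding region for policies that know all future arrivals. The efficiency ratio is
\[
\gamma^\star_\mu=\sup\{\gamma\le1:\gamma\Lambda\subseteq\Lambda_\mu\}.
\]
We seek one policy with a large ratio for every chain. It may use $G_I$, $\am$, $\dm$, $\Z$ and the deficits, but it is told nothing else about the chain.

\section{Learning-Based Scheduling Algorithms}

Both of our policies work in frames whose length grows with the deficits. The first frame starts at $t_1=1$. The frame starting at $t_i$ uses the weights $v=w(t_i)$ and has length
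\begin{equation}\label{eq:frame}
T_i=\lceil u_i^{2/3}\rceil,\qquad u_i=1+\frac{\|w(t_i)\|}{K\am}.
\end{equation}
A \textit{frame rule} takes $(v,T)$ and schedules the $T$ slots of a frame. It ignores all packets and observations from earlier frames. The traffic need not be aligned with the frames in any way.

\begin{definition}
A \emph{plan} of length $T$ is a deterministic scheduling rule that starts with empty buffers and decides in slot $s\le T$ on the basis of $z(1),\dots,z(s)$ and $C(1),\dots,C(s-1)$. For weights $v\ge0$, the \emph{gain} of a plan or policy in slot $s$ is $\gain(s)=\sum_l v_lI_l(s)$.
\end{definition}

There are finitely many plans of each length. Plans may use channel states that the real scheduler does not observe. The scheduler supplies these by drawing $C_l(s)$ itself, with mean $q_l(s)$, for each link on which it did not transmit. Whichever links were used, the completed vector has the correct law given the chain and the past. We may therefore analyze our policies as if all of $C(s)$ were revealed after slot $s$.

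\subsection{Mixing over Plans}

A \textit{model} of size $n$ for horizon $T$ consists of an $n\times n$ stochastic matrix whose entries are multiples of $1/(nT^2)$, an output map $[n]\to\Z$, and an initial state. For every model of size $n\le T$, fix a plan of length $T$ that maximizes the expected total gain when the observations come from that model. These plans, indexed by their models, form the \textit{library}. Let $\nu_1$ be the law obtained by choosing $n$ uniformly from $[T]$ and then a model of size $n$ uniformly.

Algorithm~\ref{alg:mix} simulates every plan in the library on its own copy of the buffers. It follows one plan at a time, and changes plans by the rule of~\cite{geulen}. We use the convention $0/0=0$.

\begin{algorithm}
\caption{\PM: frame rule for $(v,T)$}\label{alg:mix}
\begin{algorithmic}[1]
\State Set $\eta=(\dm T)^{-1/2}$ and draw $\sigma_1\sim\nu_1$.
\For{$s=1$ to $T$}
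\State Transmit those packets selected by the simulation of $\sigma_s$ that are still in the real buffers.
\State Complete $C(s)$ and advance all simulations.
\State For each plan $\sigma$, set $\ell_s(\sigma)=1-\gain_\sigma(s)/\|v\|$.
\State Set $\nu_{s+1}(\sigma)\propto\nu_s(\sigma)e^{-\eta\ell_s(\sigma)}$.
\State With probability $e^{-\eta\ell_s(\sigma_s)}$ keep $\sigma_{s+1}=\sigma_s$. Otherwise redraw $\sigma_{s+1}\sim\nu_{s+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
For every interference graph and every traffic process of Section~\ref{sec:model}, \PM\ has efficiency ratio $1$. More precisely, let
\[
\Theta=\sqrt{\dm}\,|\X|\big(|\X|+\ln|\Z|\big)+\am(H+1)+\dm .
\]
\begin{enumerate}
\item[(i)] Let $\epsilon\in(0,1)$, $0\ne\lambda\in(1-\epsilon)\Lambda$ and $y=\Theta/(\epsilon\lambda_{\min})$. For an absolute constant $c$ and every $t\ge1$,
\[
\frac1t\sum_{s=1}^t\E\|w(s)\|\le c\,K\am\,(y\ln y)^3 .
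\]
\item[(ii)] If some causal policy meets the requirements~\eqref{eq:ratio} almost surely, then so does \PM.
\end{enumerate}
\end{theorem}

\begin{remark}
The quantities $|\X|$, $H$, $\epsilon$ and $\lambda_{\min}$ appear only in the bound, and the policy uses none of them. The library is finite but very large, so Theorem~\ref{th:main} makes no claim about running time.
\end{remark}

\subsection{A Policy with Low Per-Slot Complexity}

Algorithm~\ref{alg:table} learns a single short plan and spreads the work of computing it over many slots. It idles until the plan is ready, and abandons whatever step it is in when the frame ends. We charge unit cost for arithmetic operations (including roots, logarithms and rounding), memory accesses and random draws.

\begin{algorithm}
\caption{\PT: frame rule for $(v,T)$}\label{alg:table}
\begin{algorithmic}[1]
\State Set $b=\lceil\sqrt{\ln(eT)}\rceil$ and $k=\lceil\sqrt T\rceil$. Record the first $k+b-1$ observations.
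\State Performing one operation per slot, compute the empirical law $\hat\pi$ of the $k$ recorded windows of length $b$. Then, at the same pace, tabulate a plan $\hat\sigma$ of length $b$ with maximum expected gain under $\hat\pi$.
\State Wait for a number of slots drawn uniformly from $\{0,\dots,b-1\}$. Then run $\hat\sigma$ afresh on each successive block of $b$ slots.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:fast}
For every interference graph and every traffic process of Section~\ref{sec:model}, \PT\ has efficiency ratio $1$ and performs $O(K\dm)$ operations in each slot.
\end{theorem}

\begin{remark}
As with linear-complexity scheduling without deadlines~\cite{tassiulas}, the saving in computation is paid for in backlog. \PT\ becomes effective only in very long frames, and we claim no polynomial bound on its deficits or memory.
\end{remark}

\subsection{Limits of Memoryless Policies}

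Consider networks without fading. Call a policy \textit{memoryless} if its decision in slot $t$ is a fixed function of $\Psi(t)$, $\tau(t)$, $w(t)$ and a random vector $\upsilon(t)$ drawn i.i.d.\ over slots. The function may depend on the network and on $p$, but not on the traffic law. Call the policy \textit{algebraic} if, in addition, it depends on $(w(t),\upsilon(t))$ only through the signs of a fixed finite list of polynomials. LDF, MWS, AMIX-ND and AMIX-MS are algebraic under fixed or uniformly random tie-breaking, since they only compare rational functions of the deficits with each other and with random numbers.

\begin{theorem}\label{th:limit}
For every $\epsilon\in(0,1/2)$ there are a graph $G_I$, a deadline bound $\dm$ and a constant $c>0$ such that the following hold with $\am=1$ and no fading.
\begin{enumerate}
\item[(i)] For some traffic chain, $(\frac12+\epsilon)\Lambda_{NC}\not\subseteq\Lambda$.
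\item[(ii)] Every algebraic policy $\mu$ has $\gamma_\mu^\star\le\frac12+\epsilon$ on some deterministic periodic traffic.
\item[(iii)] For every memoryless policy and all large $N$, there are a deterministic traffic of period $N\dm$ and a vector $\lambda\in(\frac12+\epsilon)\Lambda$ for which the left side of~\eqref{eq:stable} is at least $e^{cN}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), comparison with a non-causal policy cannot give a constant above $1/2$ for all graphs. By (ii), the constant $1/2$ in~\cite[Theorem~2]{tg20} is tight for AMIX-MS itself. On the instances of (iii), Theorem~\ref{th:main} bounds the deficits of \PM\ by a polynomial in $N$. The graphs in Theorem~\ref{th:limit} are very large, and the theorem says nothing about collocated networks.
\end{remark}

\section{Analysis Technique}

Our benchmark in a frame is a scheduler that knows the chain and its hidden state at the start of the frame, but does not know the future. We show that this benchmark is strong enough to bound $\Lambda$ from any starting state, and that it can still be learned within one frame. We begin with a standard estimate.

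\begin{lemma}\label{lem:hit}
For $f:\X\to[0,1]$, $x\in\X$ and $N\ge0$,
\[
\Big|\E_x\sum_{s=1}^Nf(\xs(s))-N\sum_{x'}\pi(x')f(x')\Big|\le H .
\]
\end{lemma}
\begin{proof}
Let $F(x)$ be the expectation in the statement. Splitting the sum at the first visit to $x'$ gives $F(x)\le H+F(x')$ for all $x,x'$. Thus $|F(x)-F(x')|\le H$. Now average over $x'\sim\pi$.
\end{proof}

\textit{Frame Benchmark.} Define
\[
U_T(v,x)=\max_{\sigma}\ \E_x\sum_{s=1}^T\gain_\sigma(s),
\]
where $\sigma$ ranges over plans of length $T$. Call $\lambda$ \textit{feasible} if $\lambda\in\Lambda$, or if some causal policy meets the corresponding requirements~\eqref{eq:ratio} almost surely.

\begin{lemma}\label{lem:bench}
Fix $v\ge0$, $T\ge1$ and $x\in\X$. From any initial state, the expected gain of any causal policy or plan in the first $t$ slots is at most
\begin{equation}\label{eq:blocks}
\frac tT\Big(U_T(v,x)+(H+2\dm)\|v\|\Big)+T\|v\| .
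\end{equation}
Consequently, every feasible $\lambda$ satisfies
\begin{equation}\label{eq:bench}
U_T(v,x)\ge T\,v\cdot\lambda-(H+2\dm)\|v\| .
\end{equation}
\end{lemma}
\begin{proof}
Fix the random choices of the policy and the admission coins, and let plans idle after their last slot. Let $\vartheta$ be an almost surely finite stopping time of the chain. Condition on $\xs(1),\dots,\xs(\vartheta)$ and $C(1),\dots,C(\vartheta-1)$, and consider the $T$ slots starting at $\vartheta$.

Packets that arrived before $\vartheta$ can be delivered only in the first $\dm$ of these slots, so they contribute at most $\dm\|v\|$. If we erase their transmissions, the remaining decisions form a plan. By the strong Markov property, the conditional expected gain in the $T$ slots is at most
\begin{equation}\label{eq:restart}
U_T(v,\xs(\vartheta))+\dm\|v\| .
\end{equation}

Apply this to an optimal plan from a state $x'$, with $\vartheta$ the first slot in which the chain is at $x$. The expected gain before $\vartheta$ is at most $H\|v\|$, so
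\[
U_T(v,x')\le U_T(v,x)+(H+\dm)\|v\|\quad\text{for all }x'.
\]
Now use~\eqref{eq:restart} on each of the $\lfloor t/T\rfloor$ complete blocks of length $T$, and bound the remaining gain by $T\|v\|$. This proves~\eqref{eq:blocks}.

By~\eqref{eq:deficit}, every policy satisfies
\begin{equation}\label{eq:owed}
\sum_{s\le t}I_l(s)\ge\sum_{s\le t}\tilde a_l(s)-w_l(t+1).
\end{equation}
If a policy supports $\lambda$, then $\E\|w(t+1)\|$ is bounded along a subsequence, and hence $\limsup_t t^{-1}\E\sum_{s\le t}\gain(s)\ge v\cdot\lambda$. If it meets~\eqref{eq:ratio} almost surely, the same follows from the ergodic theorem and Fatou's lemma. Dividing~\eqref{eq:blocks} by $t$ and letting $t\to\infty$ gives~\eqref{eq:bench}.
\end{proof}

For a given chain, say that a frame rule has \textit{regret} $r(T)\ge0$ if, for all $v$, $x$ and $T$,
\[
\E_x\sum_{s=1}^T\gain(s)\ge U_T(v,x)-r(T)\,T\|v\| .
\]
For $u\ge1$ define
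\begin{equation}\label{eq:psi}
\psi(u)=r(\lceil u^{2/3}\rceil)+2\big(\am(H+1)+\dm\big)u^{-1/3}.
\end{equation}

\begin{proposition}\label{prop:drift}
Run a frame rule with regret $r(T)\to0$ on the frames~\eqref{eq:frame}. Let $\epsilon\in(0,1)$, $0\ne\lambda\in(1-\epsilon)\Lambda$ and $\delta=\epsilon\lambda_{\min}$. Then
\[
B=\sup_{u\ge1}\Big\{u\psi(u)-\frac\delta2(u-1)\Big\}
\]
is finite, and for every $t\ge1$,
\[
\frac1t\sum_{s=1}^t\E\|w(s)\|\le K\am\Big(1+\frac{8B}\delta\Big).
\]
In particular, the policy has efficiency ratio $1$.
\end{proposition}

\textit{Gain Analysis.} Proposition~\ref{prop:drift} is proved in Section~\ref{sec:drift}. It leaves us to show that both frame rules have vanishing regret, which we do in Sections~\ref{sec:mix} and~\ref{sec:table}. Deadlines help here: a change of plan affects the gain for fewer than $\dm$ slots. Theorem~\ref{th:limit} is proved separately in Section~\ref{sec:limit}.

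\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{prop:drift}}\label{sec:drift}

Since $\psi$ is bounded and tends to zero, $B$ is finite. Let $V(t)=\frac12\sum_lw_l(t)^2$. Consider frame $i$ and write $v=w(t_i)$, $T=T_i$ and $u=u_i$. Let $A_l\le\am T$ be the deficit admitted on link $l$ in the frame, and $D_l\le T$ the number of its deliveries. Iterating~\eqref{eq:deficit} gives $w_l(t_{i+1})\le[v_l-D_l]^++A_l$. Squaring and summing,
\[
V(t_{i+1})-V(t_i)\le K\am^2T^2+\sum_lv_l(A_l-D_l).
\]

Let $\E^{(i)}$ denote expectation given $\xs(t_i)$ and everything before slot $t_i$. Lemma~\ref{lem:hit} gives $\E^{(i)}A_l\le T\lambda_l+\am H$. The vector $\lambda/(1-\epsilon)$ is feasible, and $v\cdot\lambda/(1-\epsilon)\ge v\cdot\lambda+\delta\|v\|$. By~\eqref{eq:bench} and the definition of regret,
\begin{align*}
\E^{(i)}\sum_lv_lD_l\ge{}& T\,v\cdot\lambda+T\delta\|v\|\\
&-\big(H+2\dm+r(T)T\big)\|v\| .
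\end{align*}
Use $\|v\|\le K\am u$, $u^{2/3}\le T\le2u^{2/3}$ and $\am\ge1$ to obtain
\begin{equation}\label{eq:drift}
\E^{(i)}[V(t_{i+1})-V(t_i)]\le T\big(K\am u\psi(u)-\delta\|v\|\big).
\end{equation}
Since $\|v\|=K\am(u-1)$, the right side is at most $T(K\am B-\delta\|v\|/2)$.

We have $\|w(t_i)\|\le K\am(t_i-1)$, so $u_i\le t_i$ and $T_i\le t_i$. The frames with $t_i\le t$ thus have total length at most $2t$. There are at most $t$ of them, and the event $\{t_i\le t\}$ is known when frame $i$ starts. Summing the drift over these frames, with $V(1)=0$ and $V\ge0$, gives
\[
\E\sum_{i:t_i\le t}T_i\|w(t_i)\|\le 4tK\am B/\delta .
\]
Finally, every slot $s$ of frame $i$ satisfies
\begin{align*}
\|w(s)\|&\le\|w(t_i)\|+K\am(T_i-1)\\
&\le2\|w(t_i)\|+K\am .
\end{align*}
Summing over $s\le t$ proves the proposition. \hfill$\square$

\subsection{Gain Analysis of \PM}\label{sec:mix}

The next lemma is the analysis of~\cite{geulen}, with a nonuniform prior and with the cost of changing plans made explicit.

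\begin{lemma}\label{lem:lazy}
Fix the observations and channel states of a frame. For every plan $\sigma$ in the library, the expected total gain of Algorithm~\ref{alg:mix} is at least
\[
\sum_{s=1}^T\gain_\sigma(s)-\sqrt{\dm T}\Big(1+\ln\frac1{\nu_1(\sigma)}\Big)\|v\| .
\]
\end{lemma}
\begin{proof}
Assume $v\neq0$. The losses $\ell_s\in[0,1]$ and the laws $\nu_s$ are now deterministic. Let $Z_s=\sum_{\sigma'}\nu_s(\sigma')e^{-\eta\ell_s(\sigma')}$. If $\sigma_s\sim\nu_s$, then $\sigma_{s+1}$ has law $Z_s\nu_{s+1}+(1-Z_s)\nu_{s+1}=\nu_{s+1}$. Hence $\sigma_s\sim\nu_s$ for all $s$.

Hoeffding's lemma gives $\ln Z_s\le-\eta\E\ell_s(\sigma_s)+\eta^2/8$. Also $\prod_sZ_s\ge\nu_1(\sigma)e^{-\eta\sum_s\ell_s(\sigma)}$. Therefore
\begin{equation}\label{eq:hedge}
\E\sum_s\ell_s(\sigma_s)\le\sum_s\ell_s(\sigma)+\frac1\eta\ln\frac1{\nu_1(\sigma)}+\frac{\eta T}8 .
\end{equation}

Suppose that a packet selected by $\sigma_s$ in slot $s$ is missing from the real buffer. It was then delivered in a slot $s'$ of this frame with $s-\dm<s'<s$. The simulation of $\sigma_{s'}$ also delivered it in slot $s'$, so $\sigma_{s'}\ne\sigma_s$. The real gain thus equals $\gain_{\sigma_s}(s)$ except in the $\dm-1$ slots after each redraw. A redraw has probability at most $\eta$ in each slot, so the expected gain lost in this way is at most $(\dm-1)\eta T\|v\|$. Combine this with~\eqref{eq:hedge} and substitute $\eta$.
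\end{proof}

\begin{lemma}\label{lem:regret}
With $n=|\X|$, Algorithm~\ref{alg:mix} has regret
\[
r_1(T)=\sqrt{\dm}\,\big(7n^2+n\ln|\Z|\big)\frac{\ln(eT)}{\sqrt T}.
\]
\end{lemma}
\begin{proof}
If $T<n$ then $r_1(T)\ge1$ and there is nothing to prove. Otherwise, round each entry of the true transition matrix down to a multiple of $1/(nT^2)$, and add the missing mass of each row to one of its entries. Each row moves by at most $1/T^2$ in total variation. With the true output map and the initial state $x$, this gives a model of size $n$.

By coupling the two chains, the laws of the $T$ observations under the model and under the true chain are within $1/T$ in total variation. Total gains lie in $[0,T\|v\|]$, so the expected gain of any plan differs by at most $\|v\|$ between them. The library plan $\sigma$ of this model therefore has true expected gain at least $U_T(v,x)-2\|v\|$.

There are at most $n|\Z|^n(nT^2+1)^{n^2}$ models of size $n$. Since $n\le T$,
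\[
1+\ln\frac1{\nu_1(\sigma)}\le\big(5n^2+n\ln|\Z|\big)\ln(eT).
\]
Take expectations in Lemma~\ref{lem:lazy} to finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:regret} and~\eqref{eq:psi} give
\begin{equation}\label{eq:psibound}
\psi(u)\le14\,\Theta\,u^{-1/3}\ln(eu).
\end{equation}

(i) A link delivers at most one packet per slot, so $\lambda_{\min}\le1$ and $y\ge3$. By~\eqref{eq:psibound},
\[
B/\delta\le\sup_{u\ge1}\big\{14y\,u^{2/3}\ln(eu)-(u-1)/2\big\}.
\]
For a large enough absolute constant $c'$, the expression in braces is negative when $u\ge c'(y\ln y)^3$. For smaller $u$, its first term is $O((y\ln y)^3)$. Proposition~\ref{prop:drift} now gives (i), and with it the efficiency ratio.

(ii) Here $\lambda$ itself is feasible, so~\eqref{eq:drift} holds with $\delta=0$. By~\eqref{eq:psibound}, $u_i\psi(u_i)=O(t^{3/4})$ whenever $t_i\le t$, where constants may now depend on the instance. Let $t^+$ be the first frame start after $t$. Summing~\eqref{eq:drift} gives $\E V(t^+)=O(t^{7/4})$. Since $w_l(t)\le w_l(t^+)+2t^{2/3}$, we get $\E\|w(t)\|^2=O(t^{7/4})$.

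It follows that $\sum_j\E(\|w(j^5)\|/j^5)^2<\infty$, so $\|w(j^5)\|/j^5\to0$ almost surely. Deficits have bounded increments and $(j+1)^5/j^5\to1$, so $\|w(t)\|/t\to0$ almost surely. Also $t^{-1}\sum_{s\le t}\tilde a_l(s)\to p_l\bar a_l$ and $t^{-1}\sum_{s\le t}a_l(s)\to\bar a_l$ almost surely. Now~\eqref{eq:owed} gives~\eqref{eq:ratio}.
\end{proof}

\subsection{Gain Analysis of \PT}\label{sec:table}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
\textit{Complexity.} The plan $\hat\sigma$ is found by backward induction. A state consists of the observations so far in the block and the buffer array of the packets that arrived in the block. The plan idles on prefixes of zero empirical probability. There are at most $b|\Z|^b(\am\dm+1)^{K\dm}$ states. Step~2 therefore takes at most $c_1b(k+|\Z|^b)$ operations, where $c_1$ depends only on $K$, $\am$, $\dm$ and $\Z$. Since $|\Z|^b=T^{o(1)}$, Steps~1 and~2 end within $s_T=T^{1/2+o(1)}$ slots, uniformly in $v$ and in the observations.

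Recording an observation takes $O(K\dm)$ operations. So do updating the buffers and deficits, computing the table index of the current state, and reading the decision. This proves the complexity claim.

\textit{Value of a short plan.} Let $\pi_b$ be the stationary law of $b$ consecutive observations. For a plan $\sigma$ of length $b$, let $J(\sigma)\in[0,\|v\|]$ be its expected gain per slot under $\pi_b$, and let $J^*=\max_\sigma J(\sigma)$. Algorithm~\ref{alg:mix} with horizon $b$ is a mixture of plans that does not depend on the initial state. Lemma~\ref{lem:regret} thus gives
\[
J^*\ge\min_{x'}U_b(v,x')/b-r_1(b)\|v\| .
\]
Apply~\eqref{eq:blocks}, with blocks of length $b$, to a plan attaining $U_T(v,x)$. We obtain
\begin{equation}\label{eq:short}
J^*\ge\frac{U_T(v,x)}T-\Big(r_1(b)+\frac{H+2\dm}b+\frac bT\Big)\|v\| .
\end{equation}

\textit{Estimation error.} Fix $\mathbf z\in\Z^b$. Let $Y_s$ be the indicator that the window starting at slot $s$ equals $\mathbf z$, minus $\pi_b(\mathbf z)$. Apply Lemma~\ref{lem:hit} with $f(x')$ equal to the probability of seeing $\mathbf z$ from state $x'$. Given the chain up to slot $s+b$, the sum $\sum_{s'=s+b}^kY_{s'}$ then has mean at most $H$ in absolute value. As $|Y_s|\le1$,
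\[
\E_x\Big(\sum_{s=1}^kY_s\Big)^2\le2\sum_{s=1}^k\E_x\Big[Y_s\sum_{s'=s}^kY_{s'}\Big]\le2k(b+H).
\]
Hence $\E_x\|\hat\pi-\pi_b\|\le e_T$, where $e_T=|\Z|^b\sqrt{2(b+H)/k}\to0$. Replacing $\pi_b$ by $\hat\pi$ changes the expected gain per slot of any plan by at most $\|v\|\,\|\hat\pi-\pi_b\|/2$. Therefore
\begin{equation}\label{eq:est}
\E_xJ(\hat\sigma)\ge J^*-e_T\|v\| .
\end{equation}

\textit{Gain in Step 3.} Take $T$ large enough that $s_T+b\le T$, and condition on the history up to the start of Step~3. At least $T-s_T-b$ windows of length $b$ lie in the rest of the frame. Because of the random wait, each is used as a block with probability $1/b$, independently of the chain. Apply Lemma~\ref{lem:hit} to the expected gain of $\hat\sigma$ from a given state, which lies in $[0,b\|v\|]$. The conditional expected gain in the frame is at least
\[
(T-s_T-b)J(\hat\sigma)-H\|v\| .
\]
Together with~\eqref{eq:short} and~\eqref{eq:est}, this gives regret
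\[
r_1(b)+\frac{H+2\dm}b+e_T+\frac{s_T+2b+H}T .
\]
This tends to zero because $b\to\infty$. For the remaining small values of $T$ we may take regret $1$. Proposition~\ref{prop:drift} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:limit}}\label{sec:limit}

The construction stacks many copies of an online coverage game. Coverage games are a known source of hardness in online allocation; see~\cite{kpv}, and the instances of Udwani and Wajc adapted in~\cite[Section~8]{abdi}. Such games restrict the available choices differently at each step, whereas $G_I$ is fixed. We use packets with short deadlines to impose these restrictions on packets with longer deadlines.

\textit{Levels.} Fix an integer $m\ge2$. Put $L=m^3$, $\Omega=[m]^L$, $S=|\Omega|$, and $E_r=\{\omega\in\Omega:\omega_r=1\}$ for $r\in[L]$. For each level $j\in[L]$, divide time into \textit{epochs} of $L^j$ slots, and each epoch into $L$ \textit{rounds} of $L^{j-1}$ slots. At the end of each round of each level, an independent uniform symbol from $[m]$ is drawn.

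The \textit{history} $h_j(t)$ lists the symbols of the completed rounds of the current level-$j$ epoch. The lengths of the histories are the last $L$ base-$L$ digits of $t-1$. Thus $\xs(t)=(h_1(t),\dots,h_L(t))$ is a finite irreducible Markov chain. For $g\in[m]$ and a history $h=(\beta_1,\dots,\beta_{r-1})$, define
\[
O(g,h)=E_r\setminus\bigcup_{s<r:\,\beta_s=g}E_s .
\]

\textit{Graph.} A link of level $j$ is a tuple $(j,\mathbf h,g,i,\omega)$. Here $\mathbf h=(h_{j+1},\dots,h_L)$ is any tuple of histories, $g\in[m]$, $i\in[L^{j-1}]$ and $\omega\in\Omega$. The $S$ links that share $(j,\mathbf h,g,i)$ form a \textit{bundle}. There are two kinds of edges:
\begin{itemize}
\item Links of the same level interfere if they are in different bundles.
\item For $j<k$, the links $(j,\mathbf h,g,i,\omega)$ and $(k,\mathbf h',g',i',\omega')$ interfere if $\omega'\notin O(g',h_k)$, where $h_k$ is read from $\mathbf h$.
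\end{itemize}

\textit{Traffic.} In the first slot of a level-$j$ epoch, every level-$j$ link whose tuple $\mathbf h$ equals the current higher-level histories receives one packet with deadline $L^j$. These histories do not change during the epoch. We have $\am=1$ and $\dm=L^L$. A level-$L$ epoch, which we call a \textit{cycle}, brings exactly $A=mSL^L$ packets, and none of them outlives the cycle. A packet on link $(j,\mathbf h,g,i,\omega)$ is \textit{open} at time $t$ if $\omega\in O(g,h_j(t))$, and \textit{closed} otherwise.

\begin{lemma}\label{lem:offline}
The expected maximum number of packets that can be delivered in a cycle is at least $(1-e^{-m})A$.
\end{lemma}
\begin{proof}
Consider the $i$-th slot of a level-$j$ round whose symbol will be $\beta$. In this slot, send the open packets of the current bundle $(j,\mathbf h,\beta,i)$, and do so for all levels at once. One bundle per level is used and all the packets are open, so there is no interference. A packet with labels $g$ and $\omega$ is sent in the first round $r$ with $\beta_r=g$ and $\omega_r=1$, and is closed afterwards. For uniform $\omega$, such a round exists with probability $1-(1-m^{-2})^L\ge1-e^{-m}$.
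\end{proof}

\begin{lemma}\label{lem:online}
Given everything before a cycle, any causal policy delivers at most $\alpha A$ packets of that cycle in expectation, where
\[
\alpha=\frac m{2(m-1)}+\frac1m .
\]
\end{lemma}
\begin{proof}
A closed packet interferes with every buffered packet of a lower level. In each slot, closed packets can therefore be sent only at the lowest level that transmits, and only from one bundle. This accounts for at most $SL^L=A/m$ deliveries in the cycle.

It remains to count packets delivered while open. Put $\theta=1/m$. Fix a level-$j$ epoch with symbols $\beta_1,\dots,\beta_L$, and a bundle $(j,\mathbf h,g,i)$ that receives packets in it. Let $y_r\in\{0,1\}$ indicate that the bundle transmits in round $r$, and let $O_r=O(g,(\beta_1,\dots,\beta_{r-1}))$. The packets delivered while open lie in $\bigcup_{r:y_r=1}O_r$.

Let $R_r=\{s<r:y_s=1\text{ or }\beta_s=g\}$. For $s<r$ we have $O_r\cap E_s\subseteq O_s\subseteq E_s$, so
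\[
O_r\setminus\bigcup_{s<r:\,y_s=1}O_s=E_r\setminus\bigcup_{s\in R_r}E_s .
\]
This set has size $S\theta f_r$, where $f_r=(1-\theta)^{|R_r|}$. The fraction of the bundle delivered while open is thus at most $\theta\sum_ry_rf_r$.

Define $\kappa=1-(1-\theta)^2$, $\chi_r=(1-\theta\kappa)^{r-1}$ and $\Phi_r=f_r^2/\chi_r$. Condition on everything before $\beta_r$ is drawn, which determines $y_r$. If $y_r=0$, then $f_{r+1}^2$ has mean $(1-\theta\kappa)f_r^2$, so $\Phi_{r+1}$ has mean $\Phi_r$. If $y_r=1$, then
\[
\Phi_{r+1}=\frac{1-\kappa}{1-\theta\kappa}\Phi_r\le\big(1-\kappa(1-\theta)\big)\Phi_r .
\]
Since $\Phi_1=1$ and $\Phi_{L+1}\ge0$, it follows that
\[
\E\sum_ry_r\Phi_r\le\frac1{\kappa(1-\theta)} .
\]

A round has $L^{j-1}$ slots, so at most a fraction $\theta$ of the $mL^{j-1}$ current bundles transmit in it. The average of $\sum_ry_r\chi_r$ over these bundles is therefore at most $\theta\sum_r\chi_r\le1/\kappa$. Finally, $f_r\le(\Phi_r+\chi_r)/2$ and $\kappa=\theta(2-\theta)$. The expected fraction of the epoch's level-$j$ packets delivered while open is at most
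\[
\frac\theta{2\kappa}\Big(\frac1{1-\theta}+1\Big)=\frac1{2(1-\theta)}=\frac m{2(m-1)} .
\]
Summing over levels and epochs proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
Since $\alpha\to1/2$ as $m\to\infty$, we can choose $m$, a rational $\rho<\frac12+\epsilon$ and $\zeta\in(0,1)$ with
\[
\rho(1-e^{-m})>\alpha+3\zeta .
\]
For each arrival pattern of a cycle, fix a schedule that delivers the most packets. Let $D_l$ be its number of deliveries on link $l$, and $A_l$ the number of arrivals there. Every link has $\E A_l>0$. Set
\[
p_l=\rho\,\frac{\E D_l}{\E A_l},\qquad p'_l=\frac{p_l}{1/2+\epsilon}.
\]
The $p_l$ are rational; let $Q$ be a common denominator. All deficits under $p$ are multiples of $1/Q$. By the choice of $\rho$ and Lemma~\ref{lem:offline},
\begin{equation}\label{eq:typical}
\begin{gathered}
\E D_l>p'_l\,\E A_l\quad\text{whenever }p_l>0,\\
\textstyle\sum_lp_l\,\E A_l>(\alpha+3\zeta)A .
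\end{gathered}
\end{equation}

\textit{Part (i).} Use the fixed schedules with the requirement $p'$. Each link with $p'_l>0$ then has bounded i.i.d.\ admissions and deliveries per cycle, with mean deliveries above mean admissions. The quadratic drift bound of Section~\ref{sec:drift} shows that its deficit is stable. So the rate vector of $p$ lies in $(\frac12+\epsilon)\Lambda_{NC}$. Under any causal policy, however, Lemma~\ref{lem:online}, \eqref{eq:owed} and~\eqref{eq:typical} make the expected total deficit for $p$ grow linearly.

\textit{Periodic traffic.} Let $\xi$ be the arrival pattern of $N$ independent cycles. Repeating $\xi$ forever gives a deterministic traffic of period $P=N\dm$, which is an irreducible chain on $P$ states. Call $\xi$ \textit{typical} if~\eqref{eq:typical} holds with expectations replaced by averages over its $N$ cycles. The probability of this tends to $1$ as $N\to\infty$. For a fixed $\xi$, repeating the fixed schedules is a causal policy. Hence, if $\xi$ is typical, the rate vector $\lambda$ of $p$ lies in $(\frac12+\epsilon)\Lambda$ for the periodic traffic.

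Take a memoryless policy. Let $\upsilon$ collect its random vectors and the admission coins, one for each link and slot, over one period. No packets carry over between periods. So $\upsilon$ and the starting deficit vector $w$ determine a deterministic causal rule for the period. Let $Y(w,\xi,\upsilon)\le AN$ be the number of packets it delivers. For fixed $w$ and $\upsilon$, Lemma~\ref{lem:online} and the Azuma--Hoeffding inequality give
\[
\Pr\nolimits_\xi\big[Y(w,\xi,\upsilon)>(\alpha+\zeta)AN\big]\le e^{-2\zeta^2N}.
\]

Suppose $\W$ is a set of starting vectors that, for each $\upsilon$, yields at most $e^{\zeta^2N}$ distinct rules. By a union bound, the event $\max_{w\in\W}Y>(\alpha+\zeta)AN$ has probability at most $e^{-\zeta^2N}$ over $(\xi,\upsilon)$. By Markov's inequality, for large $N$ there is a typical $\xi$ for which it has probability at most $\zeta$ over $\upsilon$. Fix this $\xi$. A period that starts in $\W$ then has at most $(\alpha+2\zeta)AN$ expected deliveries. By typicality, the change $\Delta$ of the total deficit over such a period satisfies
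\begin{equation}\label{eq:grow}
\E[\Delta\mid w]\ge\zeta AN\qquad(w\in\W).
\end{equation}

\textit{Part (ii).} We show that, for an algebraic policy, $\W$ can be the set of all possible deficit vectors. Let $\mathcal I$ be the set of multiples of $1/Q$ in $[-P,P]$. By induction from~\eqref{eq:deficit}, at each time in the period the deficit of link $l$ equals $\max\{w_l+\iota,\iota'\}$. Here $\iota,\iota'\in\mathcal I$ depend only on the earlier admissions and deliveries in the period.

Fix $\upsilon$ and list the following polynomials in $w$. First take all $w_l+\iota-\iota'$ with $\iota,\iota'\in\mathcal I$. Then take each polynomial of the policy, insert the random vector of any one slot, and replace each deficit variable by any of the expressions $w_l+\iota$ or $\iota'$. The list has polynomially many members in $N$, all of bounded degree. By induction on the slot, two starting vectors that give the same signs on this list lead to the same decisions for every $\xi$.

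By Warren's theorem~\cite{warren}, in the form given in~\cite{goldberg}, $s\ge K$ real polynomials of degree at most $D\ge1$ in $K$ variables have at most $(8eDs/K)^K$ sign patterns in $\{-,0,+\}^s$. The number of rules is thus polynomial in $N$, and so is below $e^{\zeta^2N}$ for large $N$. Hence~\eqref{eq:grow} holds in every period, and $\lambda$ is not supported. Since $\lambda\in\gamma\Lambda$ for all $\gamma\ge\frac12+\epsilon$, part (ii) follows.

\textit{Part (iii).} Let $\W$ consist of the possible deficit vectors with $\|w\|\le W$, where $W=(e^{\zeta^2N/K}-1)/Q$. There are at most $e^{\zeta^2N}$ of them, so~\eqref{eq:grow} applies. We may assume that the left side of~\eqref{eq:stable} is finite. Then the expected total deficit after $M$ periods is bounded along some sequence $M\to\infty$.

Let $\phi_M$ be the expected fraction of the first $M$ periods that start outside $\W$. Since always $\Delta\ge-AN$, the expected total deficit after $M$ periods is at least $MAN(\zeta(1-\phi_M)-\phi_M)$. Along the sequence we therefore have $\liminf\phi_M\ge\zeta/(1+\zeta)\ge\zeta/2$. Throughout a period that starts outside $\W$, the total deficit is at least $W-KP$. So the left side of~\eqref{eq:stable} is at least $\zeta(W-KP)/2$. For large $N$ this exceeds $e^{cN}$ with $c=\zeta^2/(2K)$.
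\end{proof}

\section{Conclusion}

For bounded real-time traffic driven by a finite irreducible Markov chain, a scheduler that does not know the chain can still reach efficiency ratio $1$ on every interference graph. In the worst case over graphs, the earlier constant $1/2$ is exact both for algebraic memoryless policies and for comparison with non-causal schedulers. Our results are theoretical, and we report no simulations. One of our policies has polynomial deficits and the other has low per-slot complexity. It remains open which networks admit a policy with ratio $1$ and both properties; collocated networks are the natural first case.

\end{document}
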